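\documentclass[a4paper,12pt,abstract=true]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\hm}{\widehat m}
\newcommand{\hT}{\widehat T}
\newcommand{\hth}{\widehat\theta}
\newcommand{\app}{\rightsquigarrow}

\begin{document}

\title{On the existence of qualitatively robust estimators based on the generation sizes of a supercritical Galton--Watson process}
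\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which parameters of a supercritical Galton--Watson process with finite offspring mean have an estimator, computed from the generation sizes alone, that is consistent on a given model and qualitatively robust against arbitrary small perturbations of the offspring law. We give an explicit continuity condition that is sufficient for every model, and necessary for every model whose laws have full support. For the offspring mean it requires a bounded coefficient of variation on each part of the model where the means stay away from their infimum. In particular, a bound on the $p$th moment makes the mean robustly estimable if and only if $p\ge2$. Under known bounds on mean and variance we construct an explicit consistent estimator whose law moves by $O(\eps^{1/3})$ in the Prohorov metric, uniformly in time, under a perturbation of size $\eps$. This order is optimal already for Poisson models. Finally, no nonconstant parameter can be estimated consistently and robustly from the last generations alone.
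\end{abstract}

\section{Introduction}\label{sec intro}

Let $(Z_n)_{n\in\N_0}$ be a Galton--Watson process with one ancestor and offspring law $\mu$ on $\N_0$, that is,
$$
    Z_0:=1\qquad\text{and}\qquad Z_n:=\sum_{i=1}^{Z_{n-1}}X_{n-1,i}\quad\text{for }n\in\N,
$$
where the $X_{k,i}$ are independent with law $\mu$. Suppose that the offspring mean $m_\mu$ lies in $(1,\infty)$ and that only the generation sizes are recorded. The classical estimators of $m_\mu$ are the Lotka--Nagaev estimator \cite{Nagaev1967} and the Harris estimator \cite{Harris1948}, given on $\{Z_n>0\}$ by
$$
    \hm_n:=\frac{Z_n}{Z_{n-1}}\qquad\text{and}\qquad \widetilde m_n:=\frac{Z_1+\dots+Z_n}{Z_0+\dots+Z_{n-1}}\,.
$$
We set both equal to $0$ on $\{Z_n=0\}$. On the event of survival they converge to $m_\mu$.

Schuhmacher, Sturm and Z\"ahle \cite{SSZ} proved that $(\hm_n)$ is qualitatively robust on a set $\cN$ of such laws precisely when $\cN$ is locally uniformly integrating. Their notion compares the distributions of the estimator under two nearby offspring laws that \emph{both} lie in $\cN$. In Hampel's original notion \cite{Hampel1971} the perturbed law is unrestricted. It may, for instance, give a few individuals a huge number of children. Neither classical estimator withstands this, because an additional atom of mass $\eps$ near $1/\eps$ raises their limit by about $1$. The same happens to any estimator that is consistent for all offspring laws. But consistency is only needed on the model, as the example of the median in the Gaussian location model shows. This leads to the question of the present article: for which models $\cN$, and for which parameters, is there an estimator that is consistent on $\cN$ and robust against \emph{all} small perturbations?

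Robust procedures for branching processes have been based on trimmed likelihoods \cite{Stoimenova2004}, on the Hellinger distance \cite{SriramVidyashankar2000}, and on more general disparities \cite{GMP2017,GMPV2021}. The methods of the last two kinds fit the model to an estimate of the whole offspring law. The family tree supplies such an estimate, but the generation sizes do not. Indeed, Lockhart \cite{Lockhart1982} showed, under moment assumptions, that they permit consistent estimation only of functions of the mean, the variance and the lattice of $\mu$; see \cite{BHK2025} for a recent extension to controlled processes. There is a second difficulty. Under a contamination of size $\eps$, every generation much larger than $1/\eps$ is likely to contain outliers, and these cannot be removed from the total. Thus all but finitely many observations are corrupted. We are not aware of an earlier result that decides when a consistent estimator based on one sequence of generation sizes can be robust in Hampel's sense.

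Our main result answers the question for all real parameters on all models whose laws have full support, and its sufficiency part holds without the support assumption. For the mean, the decisive property is a bound on the coefficient of variation, and uniform integrability is not enough. When the bound holds, robustness costs no efficiency: at each law of the model with finite variance, the robust estimator eventually coincides with the Harris estimator.

We complement this in two ways. Under known bounds on mean and variance we determine the best possible order of robustness, which is $\eps^{1/3}$ as soon as the bounds admit the Poisson laws. We also show that an estimator which discards the early generations cannot be both consistent and robust unless the parameter is constant. In particular, the Lotka--Nagaev estimator cannot be made robust by any other use of the two observations on which it is based.

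\section{Main results and discussion}\label{sec main}

Let $\cN_1$ be the set of all probability measures on $\N_0$, equipped with the total variation distance $\dtv$, which metrizes weak convergence. For $\mu$ with finite mean let $\sigma_\mu\in[0,\infty]$ be the standard deviation. Put
$$
    \cS:=\{\mu\in\cN_1:\,1<m_\mu<\infty\}.
$$
A law has \emph{full support} if it charges every point of $\N_0$. We write $\pr^\nu$ for probabilities under the offspring law $\nu$, $\Omega_\infty$ for the event of survival, and $\rho$ for the Prohorov metric on the probability measures on $\R$. An \emph{estimator} $\hT_n$ is a real function of $(Z_0,\dots,Z_n)$ which, like $\hm_n$, vanishes when $Z_n=0$.

\begin{definition}\label{def robust}
Let $\cN\subset\cS$ be nonempty and $T:\cN\to\R$. A sequence $(\hT_n)$ of estimators is consistent for $T$ on $\cN$ if $\pr^\mu[|\hT_n-T(\mu)|>\eta,\,Z_n>0]\to0$ for all $\mu\in\cN$ and $\eta>0$. It is robust at $\mu$ if for every $\eps>0$ there is some $\delta>0$ such that
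$$
    \nu\in\cN_1,\quad\dtv(\mu,\nu)\le\delta\quad\Longrightarrow\quad\rho(\pr^\mu\circ\hT_n^{-1},\pr^\nu\circ\hT_n^{-1})\le\eps\quad\text{for all }n\in\N.
$$
We call $T$ robustly estimable on $\cN$ if some sequence of estimators is consistent for $T$ on $\cN$ and robust at every $\mu\in\cN$.
\end{definition}

The notion studied in \cite{SSZ} results from restricting $\nu$ to $\cN$. In Hampel's theorem and its extensions \cite{Cuevas1988,Hampel1971,Zaehle2016} robustness corresponds to weak continuity of the parameter. Here weak convergence has to be replaced by the following relation.

\begin{definition}\label{def app}
For laws $\mu,\mu_1,\mu_2,\ldots$ with finite means we write $\mu_j\app\mu$ if
$$
    \liminf_{j\to\infty}m_{\mu_j}\ge m_\mu,\qquad\liminf_{j\to\infty}\sigma_{\mu_j}\ge\sigma_\mu,\qquad\lim_{j\to\infty}\frac{m_{\mu_j}-m_\mu}{1+\sigma_{\mu_j}}=0,
$$
where $x/\infty:=0$.
\end{definition}

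These conditions describe what a small perturbation can do to the first two moments. It cannot lower the mean or the variance by much. It can raise the mean by any amount, but only by raising the standard deviation far more. We may now state the main result.

\begin{theorem}\label{thm main}
Let $\cN\subset\cS$ be nonempty and $T:\cN\to\R$, and consider the condition
\begin{equation}\label{cond C}
    \mu,\mu_1,\mu_2,\ldots\in\cN,\quad\mu_j\app\mu\quad\Longrightarrow\quad T(\mu_j)\to T(\mu).
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{cond C} holds, then $T$ is robustly estimable on $\cN$. The estimators can be chosen to converge to $T(\mu)$ $\pr^\mu$-a.s.\ on $\Omega_\infty$ for every $\mu\in\cN$.
\item[(ii)] If all laws in $\cN$ have full support and $T$ is robustly estimable on $\cN$, then \eqref{cond C} holds.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor mean}
Let $\cN\subset\cS$ be nonempty, and consider the condition
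\begin{equation}\label{cond CV}
    \sup\{\sigma_\mu/m_\mu:\,\mu\in\cN,\ m_\mu\ge a\}<\infty\qquad\text{for every }a>\inf_{\mu\in\cN}m_\mu.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{cond CV} holds, then the mean is robustly estimable on $\cN$. The estimators can be chosen such that, for every $\mu\in\cN$ with $\sigma_\mu<\infty$, they equal $\widetilde m_n$ for all large $n$, $\pr^\mu$-a.s.\ on $\Omega_\infty$.
\item[(ii)] If all laws in $\cN$ have full support, then the mean is robustly estimable on $\cN$ only if \eqref{cond CV} holds. Moreover, every robustly estimable parameter on such a set is a function of the mean.
\end{itemize}
\end{corollary}

\begin{proof}
We check that \eqref{cond C} for the mean is equivalent to \eqref{cond CV}. If \eqref{cond CV} fails for some $a$, choose $\mu,\mu_j\in\cN$ with $m_\mu<a\le m_{\mu_j}$ and $\sigma_{\mu_j}/m_{\mu_j}\to\infty$. Then $\mu_j\app\mu$, and \eqref{cond C} fails. Conversely, if \eqref{cond C} fails, then there is a sequence $\mu_j\app\mu$ in $\cN$ with $m_{\mu_j}\ge a$ for some $a>m_\mu$. Since $m_{\mu_j}-m_\mu\ge(1-m_\mu/a)m_{\mu_j}$, we obtain $m_{\mu_j}/(1+\sigma_{\mu_j})\to0$, and \eqref{cond CV} fails.

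If $m_{\mu'}=m_\mu$ and $\sigma_{\mu'}\ge\sigma_\mu$, then the constant sequence $\mu_j:=\mu'$ satisfies $\mu_j\app\mu$. So \eqref{cond C} forces $T(\mu')=T(\mu)$, which gives the last claim of (ii). The statement on the Harris estimator is proved in Section~\ref{sec proof main}.
\end{proof}

\begin{example}\label{ex moments}
For $p>1$ and $M>1$ let $\cN:=\{\mu\in\cS:\sum_kk^p\mu[\{k\}]\le M\}$. This set is uniformly integrating, so $(\hm_n)$ is robust on it in the sense of \cite{SSZ}. However, the mean is robustly estimable on $\cN$ if and only if $p\ge2$. For $p\ge2$ condition \eqref{cond CV} is clear. For $p<2$ take $H\in\cS$ with full support, finite $p$th moment and infinite variance. Then apply Corollary~\ref{cor mean}(ii) to the subset of $\cN$ formed by the laws $(1-\eps)\delta_1+\eps H$ with small $\eps>0$.
\hfill$\Diamond$
\end{example}

\begin{example}
The supercritical Poisson laws satisfy \eqref{cond CV}. So do the negative binomial laws with mean $m>1$ and variance $m+m^2/r$, provided that $r$ is bounded away from $0$. If $r$ ranges over $(0,\infty)$, then no consistent estimator of $m$ is robust at all laws of the family.

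Example 2.9 in \cite{SSZ} concerns the laws with weights proportional to $(k+1)^{-p}$, $p>2$. Their mean decreases in $p$ and equals $\zeta(2)/\zeta(3)-1<1$ at $p=3$. Hence all supercritical members have infinite variance, and the mean is not robustly estimable even on a model consisting of just two of them.
\hfill$\Diamond$
\end{example}

\begin{remark}
(i) The threshold in Example~\ref{ex moments} is caused by the aggregation of the data. If the family tree is observed, one may evaluate $T$ at an approximately nearest point of $\cN$ to the empirical offspring law. This is the minimum distance method (compare \cite{Beran1977}), and it only needs weak continuity of $T$ on $\cN$.

(ii) The support assumption in Theorem~\ref{thm main}(ii) cannot simply be dropped. If $\cN$ consists of two laws with disjoint supports, then $Z_1$ already tells them apart, whatever their variances are.
\hfill$\Diamond$
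\end{remark}

The estimators behind Theorem~\ref{thm main} serve to prove existence and are not meant for practical use. There is a much simpler one for the models
$$
    \cN(a,b,v):=\{\mu\in\cS:\,a\le m_\mu\le b,\ \sigma_\mu^2\le v\},\qquad1<a<b<\infty,\quad0<v<\infty.
$$
For a constant $A\ge1$ and $\theta\in\Theta:=[1,b+1]$ put
\begin{equation}\label{def score}
    \ell_j(\theta):=\min\Big\{\frac{\sqrt{Z_{j-1}}\,|\hm_j-\theta|}{A}\,,\,3\Big\},\qquad R_k(\theta):=\sum_{j=1}^k\big(1-\ell_j(\theta)\big).
\end{equation}
On $\{Z_n>0\}$ let $\hth_n$ be the smallest maximizer of $\theta\mapsto\max_{0\le k\le n}R_k(\theta)$ on $\Theta$. Thus each generation gives each candidate $\theta$ a score between $-2$ and $1$, and we select the candidate whose running total has been highest at some time.

\begin{theorem}\label{thm rate}
(i) There are constants $A$ and $C$, depending only on $a,b,v$, such that for all $\mu\in\cN(a,b,v)$, $\nu\in\cN_1$, $t>0$ and $z\in\N$,
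\begin{gather}
    \pr^\nu\big[|\hth_n-m_\mu|>t\text{ for some $n$ with }Z_n\ge z\big]\le\frac C{t^2}\Big(\dtv(\mu,\nu)+\frac1z\Big),\label{upper dev}\\
    \sup_{n\in\N}\rho(\pr^\mu\circ\hth_n^{-1},\pr^\nu\circ\hth_n^{-1})\le C\,\dtv(\mu,\nu)^{1/3}.\label{upper pro}
\end{gather}
In particular, $\hth_n\to m_\mu$ $\pr^\mu$-a.s.\ on $\Omega_\infty$.

(ii) Let $\mathcal P$ be the set of Poisson laws with mean in $[a,b]$, so that $\mathcal P\subset\cN(a,b,v)$ if $v\ge b$. There is a constant $c>0$, depending only on $a,b$, such that the following holds for all $\eps,t\in(0,c]$. There are $\mu_0,\mu_1\in\mathcal P$ and $\nu_0,\nu_1\in\cN_1$ with $\dtv(\mu_s,\nu_s)\le\eps$ such that, for every $n$ and every estimator $\hT_n$,
\begin{equation}\label{lower dev}
    \max_{s=0,1}\pr^{\nu_s}\big[\{|\hT_n-m_{\mu_s}|\ge t\}\cap\Omega_\infty\big]\ge c\min\{1,\eps/t^2\}.
\end{equation}
Moreover, every sequence $(\hT_n)$ that is consistent for the mean on $\mathcal P$ satisfies
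\begin{equation}\label{lower pro}
    \sup_{\mu\in\mathcal P}\ \sup_{\nu:\,\dtv(\mu,\nu)\le\eps}\ \sup_{n\in\N}\rho(\pr^\mu\circ\hT_n^{-1},\pr^\nu\circ\hT_n^{-1})\ge c\,\eps^{1/3}.
\end{equation}
\end{theorem}

Note that $\hth_n$ does not depend on the size of the perturbation, and that $\nu$ may have infinite mean. The estimator never forgets the early generations. Our last result shows that this cannot be avoided.

\begin{theorem}\label{thm window}
Let $\cN\subset\cS$ and $T:\cN\to\R$. Let $\hT_n$ be a function of $(Z_{k_n},\dots,Z_n)$, where $k_n\le n$ and $k_n\to\infty$. If $(\hT_n)$ is consistent for $T$ on $\cN$ and robust at every $\mu\in\cN$, then $T$ is constant.
\end{theorem}

We close this section with an outline of the proofs. If $\mu_j\app\mu$ and the laws have full support, then finitely many weights of $\mu_j$ can be changed, without affecting the first two moments, so that the new laws converge weakly to $\mu$ along a subsequence (Lemma~\ref{lem moments}). An estimator that is consistent at $\mu_j$ keeps its limit under this change (Lemma~\ref{lem abs cont}). The latter step is Lockhart's idea \cite{Lockhart1982}, in a form that allows infinite variance. Together the two lemmas give Theorem~\ref{thm main}(ii).

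The positive results use the principle, familiar from robust mean estimation \cite{DiakonikolasKane2023}, that a small contamination cannot move the mean without inflating the variance. The task is to detect this inflation from the totals, uniformly over all contaminations and at all times. A concentration function inequality (Lemma~\ref{lem conc}) shows that consecutive Lotka--Nagaev estimates rarely agree unless a truncated second moment is small. In Section~\ref{sec stat} we use it to build statistics that approach $(m_\mu,\sigma_\mu)$ in the sense of Definition~\ref{def app}, uniformly over a full neighborhood of $\mu$. In Section~\ref{sec proof main} we fit the model to these statistics and retain the best fit found so far. Section~\ref{sec upper} treats $\hth_n$, whose comparison of estimates of increasing precision is reminiscent of Lepski's method \cite{Lepski1990}. Section~\ref{sec lower} proves Theorems~\ref{thm rate}(ii) and~\ref{thm window} by two-point arguments, with a contamination whose first outlier erases all later information.

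\section{Auxiliary lemmas about Galton--Watson processes and offspring laws}\label{sec aux}

Under $\pr^\nu$ let $X,X',X_1,X_2,\ldots$ be independent with law $\nu$, and let $S_z:=X_1+\dots+X_z$. We write $\pr^{z,\nu}$ when the process starts from $z$ individuals, and $q_\nu$ for the extinction probability. Constants $c,C$ may change from line to line.

Coupling the offspring numbers optimally, individual by individual, gives
\begin{equation}\label{finite dim}
    \dtv\big(\pr^\mu\circ(Z_0,\dots,Z_n)^{-1},\pr^\nu\circ(Z_0,\dots,Z_n)^{-1}\big)\le\dtv(\mu,\nu)\sum_{k=0}^{n-1}m_\mu^k
\end{equation}
for every $\mu$ with finite mean and every $\nu\in\cN_1$; compare Lemma 3.5 in \cite{SSZ}. We also use the Seneta--Heyde theorem \cite{Heyde1970}. It says that for $\mu\in\cS$ there are constants $c_k$ with $c_{k+1}/c_k\to m_\mu$ such that $Z_k/c_k$ converges a.s.\ to a finite limit $W$, which is positive on $\Omega_\infty$.

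For $\gamma>1$, $L\in\N$ and $\alpha>0$ let $\cK=\cK(\gamma,L,\alpha)$ be the set of all $\nu\in\cN_1$ with
$$
    \ex^\nu[X\wedge L]\ge\gamma+\alpha\qquad\text{and}\qquad\pr^\nu[X\le L]\ge1/2.
$$
If $\mu\in\cS$ and $1<\gamma<m_\mu$, then such a set contains a ball around $\mu$ for suitable $L,\alpha$. Define
$$
    G_k:=\{Z_k>0\text{ and }Z_{j+1}>\gamma Z_j\text{ for all }j\ge k\}\subset\Omega_\infty.
$$

\begin{lemma}\label{lem growth}
There are positive constants $c,C,p$, depending only on $\cK$, such that the following holds for all $\nu\in\cK$ and $z\in\N$.
\begin{itemize}
\item[(i)] $\pr^\nu[S_{z-1}\le\gamma z]\le Ce^{-cz}$ and $\pr^{z,\nu}[G_0]\ge\max\{p,1-Ce^{-cz}\}$.
\item[(ii)] $\ex^{z,\nu}[\#\{k:u\le Z_k<\gamma u\}]\le1/p$ for every $u\ge1$.
\end{itemize}
Furthermore,
\begin{itemize}
\item[(iii)] $\sup_{\nu\in\cK}\pr^\nu[\{Z_k>0\}\setminus G_k]\to0$ as $k\to\infty$.
\end{itemize}
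\end{lemma}

\begin{proof}
By Hoeffding's inequality,
$$
    \pr^\nu\Big[\sum_{i=1}^z(X_i\wedge L)\le\gamma z+x\Big]\le\exp\Big(-\frac{2(\alpha z-x)_+^2}{zL^2}\Big).
$$
The choice $x=L$ gives the first bound in (i). The choice $x=0$ gives $\pr^\nu[S_z\le\gamma z]\le e^{-cz}$, so that $\pr^{z,\nu}[G_0]\ge\prod_{j\ge0}(1-e^{-cz\gamma^j})$. This implies the second bound. Part (ii) follows because each visit to $[u,\gamma u)$ is the last one with conditional probability at least $p$.

Call step $j$ slow if $Z_j>0$ and $Z_{j+1}\le\gamma Z_j$. By (i) there are more than $r$ slow steps with probability at most $(1-p)^r$. From any initial state, the probability that there is a slow step but none among the first $r$ steps is at most $\sum_{j\ge r}e^{-c\gamma^j}$. By the strong Markov property, the probability in (iii) is therefore at most $(1-p)^r+r\sum_{j\ge r}e^{-c\gamma^j}$ for $k\ge r^2$.
\end{proof}

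Part (iii) and \eqref{finite dim} show in particular that $\nu\mapsto q_\nu$ is continuous on $\cN_1$ at every $\mu\in\cS$. Next we introduce the truncated second moment
$$
    V_\nu(z):=\ex^\nu[X^2\wedge z],\qquad z>0.
$$

\begin{lemma}\label{lem conc}
There is a constant $C$, depending only on $L$, such that for all $\nu\in\cK$, $z\in\N$, $B\ge1$ and $x\in\R$,
$$
    \pr^\nu\big[|S_z-x|\le B\sqrt z\,\big]\le CB\,V_\nu(z)^{-1/2}.
$$
\end{lemma}

\begin{proof}
Esseen's form \cite{Esseen1968} of the Kolmogorov--Rogozin inequality states that, with an absolute constant $C$,
$$
    \sup_x\pr^\nu[x\le S_z\le x+u]\le Cu\,\big(z\,\ex^\nu[(X-X')^2\wedge r^2]\big)^{-1/2}\qquad\text{for }0<r\le u.
$$
We take $r=\sqrt z$ and $u=2B\sqrt z$. On $\{X'\le L\}$ we have $X^2\wedge z\le2((X-X')^2\wedge z)+2L^2$. Hence $\ex^\nu[(X-X')^2\wedge z]\ge V_\nu(z)/4-L^2/2$, which is at least $V_\nu(z)/8$ if $V_\nu(z)\ge4L^2$. In the remaining case the claim is trivial for $C\ge2L$.
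\end{proof}

We call $\nu\in\cN_1$ a \emph{modification} of $\mu$ if $\nu-\mu$ has finite support and $\sum_kk^r(\nu-\mu)[\{k\}]=0$ for $r=0,1,2$.

\begin{lemma}\label{lem abs cont}
Let $\mu\in\cS$ have full support, and let $\nu$ be a modification of $\mu$ that charges $0$ and $1$. Then the law of $(Z_n)_{n\in\N_0}$ under $\pr^\nu$ is absolutely continuous with respect to its law under $\pr^\mu$.
\end{lemma}

\begin{proof}
The generating polynomial of $\nu-\mu$ has a triple zero at $1$. Hence $\nu-\mu=\chi*\nabla^{*3}$, where $\nabla:=\delta_1-\delta_0$ and $\chi$ is a finite signed measure, and
$$
    \nu^{*z}-\mu^{*z}=\sum_{i=0}^{z-1}\chi*\nabla^{*3}*\nu^{*i}*\mu^{*(z-1-i)}.
$$
Both $\mu$ and $\nu$ dominate $w(\delta_0+\delta_1)/2$ for some $w\in(0,1)$. So $\nu^{*i}*\mu^{*(z-1-i)}$ is a mixture of shifts of the binomial laws $\mathrm B_{J,1/2}$, where $J\sim\mathrm B_{z-1,w}$. By unimodality the $\ell^1$-norm of $\nabla*\mathrm B_{j,1/2}$ is twice the largest weight of $\mathrm B_{j,1/2}$, and hence at most $C(j+1)^{-1/2}$. Splitting $j$ into three nearly equal parts gives $\|\nabla^{*3}*\mathrm B_{j,1/2}\|_1\le C(j+1)^{-3/2}$. Since $\ex[(J+1)^{-3/2}]\le Cz^{-3/2}$, we obtain $\dtv(\nu^{*z},\mu^{*z})\le Cz^{-1/2}$.

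Start both processes from $z\ge1$ and couple each step optimally while they agree. They ever disagree with probability at most
$$
    r(z):=\pr^{z,\mu}[G_0^c]+C\sum_{j\ge0}(z\gamma^j)^{-1/2},
$$
where $\gamma\in(1,m_\mu)$. The function $r$ is bounded and tends to $0$ by Lemma~\ref{lem growth}(i). Put $r(0):=0$.

Now let $F$ be an event determined by $(Z_n)$ with $\pr^\mu[F]=0$. As $\mu$ has full support, every initial segment of positive $\pr^\nu$-probability has positive $\pr^\mu$-probability, and $F$ is $\pr^\mu$-null given that segment. The Markov property yields $\pr^\nu[F]\le\ex^\nu[r(Z_k)]$ for all $k$. The right-hand side tends to $0$, since $Z_k$ tends to $0$ or to $\infty$.
\end{proof}

\begin{lemma}\label{lem moments}
Let $\mu\in\cS$, and let $\mu_1,\mu_2,\ldots$ have finite means.

(i) If $\dtv(\mu_j,\mu)\to0$, then $\mu_j\app\mu$.

(ii) If $\mu_j\app\mu$ and $\mu$ has full support, then along a subsequence there are modifications $\nu_j$ of $\mu_j$ with $\dtv(\nu_j,\mu)\to0$.
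\end{lemma}

\begin{proof}
We first prove part (i). The two lower limits follow from Fatou's lemma, applied to $X$ and to $(X-X')^2/2$. Given $\delta\in(0,1/2)$, choose $L$ with $\pr^\mu[X>L]<\delta^2$. For large $j$ the Cauchy--Schwarz inequality gives
$$
    m_{\mu_j}\le\ex^{\mu_j}[X\wedge L]+\ex^{\mu_j}[X\eins_{\{X>L\}}]\le m_\mu+\delta+\delta(\sigma_{\mu_j}+m_{\mu_j}).
$$
Thus $m_{\mu_j}-m_\mu\le2\delta(1+m_\mu+\sigma_{\mu_j})$, and the third condition follows.

For part (ii) let $\mu_j^\circ$ be $\mu_j$ conditioned on $[0,L_j]$, with mean $x_j$ and standard deviation $s_j$. If $L_j$ grows fast enough, then $w_j:=\pr^{\mu_j}[X\le L_j]\to1$ and $\mu_j^\circ\app\mu$. It suffices to find modifications $\nu_j^\circ$ of $\mu_j^\circ$ that converge to $\mu$, for then $\nu_j:=\mu_j+w_j(\nu_j^\circ-\mu_j^\circ)$ has the required properties. It even suffices to find finitely supported nonnegative measures $\pi_j$ with $\|\pi_j-\mu\|_1\to0$ whose moments of orders $0,1,2$ differ from those of $\mu_j^\circ$ by $o(1)$. Indeed, these differences can be removed by adding a signed measure on $\{0,1,2\}$ of norm $o(1)$, and the result is nonnegative for large $j$ because $\mu$ charges these points.

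Along a subsequence $s_j\to s\in[\sigma_\mu,\infty]$. If $s<\infty$, then $x_j\to m_\mu$, and we take $\pi_j:=\mu|_{[0,j]}+(s^2-\sigma_\mu^2)j^{-2}\delta_j$. If $s=\infty$, put $\Delta_j:=(x_j-m_\mu)_+=o(s_j)$ and $K_j:=\lceil s_j\rceil$, and take
$$
    \pi_j:=\mu|_{[0,\sqrt{s_j}]}+\frac{\Delta_j}{K_j}\,\delta_{K_j}+\frac{Q_j}{(K_j')^2}\,\delta_{K_j'}.
$$
The first two terms have total second moment at most $s_j+\Delta_jK_j=o(s_j^2)$. So for large $j$ we can choose $Q_j\ge0$ such that $\pi_j$ has second moment $s_j^2+x_j^2$, and then an integer $K_j'>jQ_j$. The last two terms have mass $o(1)$, and the first moment of $\pi_j$ is $m_\mu+\Delta_j+o(1)=x_j+o(1)$.
\end{proof}

\section{Locally uniform control of mean and standard deviation}\label{sec stat}

For $\mu\in\cS$ and $\eta>0$ let $U_\eta(\mu)$ be the set of all $(x,s)\in\R\times[0,\infty]$ with
$$
    m_\mu-\eta\le x\le m_\mu+\eta(1+s)\qquad\text{and}\qquad s\ge\min\{\sigma_\mu-\eta,1/\eta\}.
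$$
Then $\mu_j\app\mu$ if and only if, for every $\eta>0$, $(m_{\mu_j},\sigma_{\mu_j})\in U_\eta(\mu)$ for all large $j$. Define
$$
    d^+\big((x,s),(x',s')\big):=\max\Big\{x-x',\ \frac{x'-x}{1+s'}\,,\ s-s'\Big\},
$$
where the last two entries are read as $0$ if $s'=\infty$. For $\eta\le1/3$ we have
\begin{equation}\label{chain}
    (x,s)\in U_\eta(\mu),\quad d^+\big((x,s),(x',s')\big)\le\eta\quad\Longrightarrow\quad(x',s')\in U_{3\eta}(\mu).
\end{equation}
The lower bounds for $x'$ and $s'$ are immediate. The upper bound is void if $s'=\infty$, and otherwise $x'\le m_\mu+\eta(1+s'+\eta)+\eta(1+s')$.

For $i\in\N$ we abbreviate, in this section only,
$$
    B:=2^i,\quad h:=B^{-5},\quad n:=B^{24},\quad N:=n^2,\quad\psi(u):=2h^{-2}(1-\cos hu).
$$
Note that $0\le\psi(u)\le\min\{u^2,4h^{-2}\}$ and $|\psi'|\le2/h$. Put
$$
    M_i:=\hm_{3n},\qquad\Sigma_i':=\Big(\frac1n\sum_{j=n+1}^{2n}\psi\big(\sqrt{Z_{j-1}}\,(\hm_j-M_i)\big)\Big)^{1/2}.
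$$
The square of $\Sigma_i'$ is a bounded version of the variance estimator of Heyde \cite{Heyde1974} and Dion \cite{Dion1975}. We accept it only if a much later generation passes a test:
$$
    \Sigma_i:=\begin{cases}\Sigma_i'&\text{if }\sqrt{Z_N}\,|\hm_{N+1}-\hm_N|\le B,\\ \infty&\text{otherwise.}\end{cases}
$$
The pair $(M_i,\Sigma_i)$ is known at time $n(i):=2^{48i}+1$.

\begin{theorem}\label{thm stat}
Let $\mu\in\cS$.

(i) For every $\eta\in(0,1)$ there are $\delta>0$ and $i_0\in\N$ such that for all $\nu\in\cN_1$ with $\dtv(\mu,\nu)\le\delta$,
$$
    \pr^\nu\big[\Omega_\infty\cap\{(M_i,\Sigma_i)\notin U_\eta(\mu)\text{ for some }i\ge i_0\}\big]\le\eta.
$$

(ii) We have $M_i\to m_\mu$ and $\limsup_i\Sigma_i\le\sigma_\mu$ $\pr^\mu$-a.s.\ on $\Omega_\infty$.
\end{theorem}

\begin{proof}
We first prove part (i). Choose $\gamma\in(1,m_\mu)$ with $\gamma>m_\mu-\eta$, and $\delta$ such that the $\delta$-ball around $\mu$ lies in a set $\cK(\gamma,L,\alpha)$. By Lemma~\ref{lem growth}(iii) there is some $k$ with $\pr^\nu[\Omega_\infty\setminus G_k]\le\eta/2$ on this ball. Since $\sum_i2^{-i}<\infty$, it suffices to show, after decreasing $\delta$, that
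\begin{equation}\label{stage bound}
    \pr^\nu\big[G_k\cap\{(M_i,\Sigma_i)\notin U_\eta(\mu)\}\big]\le C/B
\end{equation}
for large $i$. Here and below, constants and the meaning of ``large'' do not depend on $\nu$. Put $y:=\gamma^{N/4}$. For large $i$ we have $Z_N\ge y^2$ and $M_i>m_\mu-\eta$ on $G_k$.

\emph{Case 1: $V_\nu(y^2)>B^4$.} The test is passed when $|Z_{N+1}-\hm_NZ_N|\le B\sqrt{Z_N}$. Given $Z_0,\dots,Z_N$ with $Z_N\ge y^2$, this has probability at most $C/B$ by Lemma~\ref{lem conc}. If the test fails on $G_k$, then $(M_i,\Sigma_i)=(M_i,\infty)\in U_\eta(\mu)$. So \eqref{stage bound} holds.

\emph{Case 2: $V_\nu(y^2)\le B^4$.} Let $\pi$ and $\pi'$ be $\nu$ conditioned on $[0,y]$ and on $[0,B^5]$, respectively. We claim that on $G_k$, outside an event of $\pr^\nu$-probability at most $C/B$,
\begin{equation}\label{case 2}
    |M_i-m_{\pi'}|\le3/B\qquad\text{and}\qquad\sigma_{\pi'}^2-2/B\le(\Sigma_i')^2\le\sigma_\pi^2+2/B.
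\end{equation}
We have $\dtv(\nu,\pi)=\pr^\nu[X>y]\le B^4y^{-2}$, and thus $\ex^\pi[X^2]\le2B^4$ for large $i$. By \eqref{finite dim} the laws of $(Z_0,\dots,Z_{3n})$ under $\pr^\nu$ and $\pr^\pi$ are within distance
$$
    B^4\gamma^{-n^2/2}\,3n\,(2B^2)^{3n}\le1/B.
$$
Hence we may prove the claim under $\pr^\pi$, with $G_k$ replaced by the larger event $G'$ that $Z_k>0$ and $Z_{j+1}>\gamma Z_j$ for $k\le j<3n$.

Let $\xi_j:=\sqrt{Z_{j-1}}\,(\hm_j-m_\pi)$ and $e(z):=\ex^{z,\pi}[\psi(\xi_1)]$. The variables $\psi(\xi_j)-e(Z_{j-1})$ are martingale differences bounded by $4B^{10}$. By Chebyshev's inequality, outside an event of probability at most $18B^{-2}$,
$$
    |\xi_{3n}|\le B^3\qquad\text{and}\qquad\Big|\frac1n\sum_{j=n+1}^{2n}\big(\psi(\xi_j)-e(Z_{j-1})\big)\Big|\le\frac1B\,.
$$
On $G'$ the first bound gives $\sqrt{Z_{j-1}}\,|M_i-m_\pi|\le B^3\gamma^{-n/2}$ for $n<j\le2n$. Therefore
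\begin{equation}\label{approx}
    |M_i-m_\pi|\le\frac1B\qquad\text{and}\qquad\Big|(\Sigma_i')^2-\frac1n\sum_{j=n+1}^{2n}e(Z_{j-1})\Big|\le\frac1B+2B^8\gamma^{-n/2}.
\end{equation}
Clearly $e(z)\le\sigma_\pi^2$. For a lower bound let $\varphi$ be the characteristic function of $\pi$, and put
$$
    s^2:=\tfrac12\,\ex^\pi\big[(X-X')^2\eins_{\{X,X'\le1/h\}}\big]\le2B^4.
$$
From $1-\cos u\ge\frac12u^2(1-u^2)$ we obtain
$$
    |\varphi(h/\sqrt z)|^2=\ex^\pi\big[\cos\big(h(X-X')/\sqrt z\big)\big]\le1-\frac{h^2s^2}z\Big(1-\frac1z\Big).
$$
Together with $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, this gives
$$
    e(z)\ge2h^{-2}\big(1-|\varphi(h/\sqrt z)|^z\big)\ge s^2-\frac{s^2}z-\frac{h^2s^4}4\ge s^2-\frac{2B^4}z-\frac1{B^2}\,.
$$
In \eqref{approx} all $Z_{j-1}$ are at least $\gamma^{n-k}$. Moreover, $\pr^\pi[X>B^5]\le2B^{-6}$, so that
$$
    \sigma_{\pi'}^2=\frac{s^2}{\pr^\pi[X\le B^5]^2}\le s^2+\frac C{B^2}\,,\qquad0\le m_\pi-m_{\pi'}\le\ex^\pi[X\eins_{\{X>B^5\}}]\le\frac2B\,.
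$$
Inserting these estimates into \eqref{approx} proves the claim \eqref{case 2} for large $i$.

Now $\dtv(\pi',\mu)\le2\delta+\pr^\mu[X>B^5]$. By Lemma~\ref{lem moments}(i) we have $(m_{\pi'},\sigma_{\pi'})\in U_{\eta/3}(\mu)$ if $\delta$ is small and $i$ is large. Since $\Sigma_i\ge\Sigma_i'$, \eqref{case 2} implies that $d^+((m_{\pi'},\sigma_{\pi'}),(M_i,\Sigma_i))\le\eta/3$ for large $i$. So \eqref{stage bound} follows from \eqref{chain}. This completes the proof of part (i).

In part (ii) the convergence of $M_i$ follows from the Seneta--Heyde theorem. For the second statement we may assume $\sigma_\mu<\infty$. Then Case 2 applies to $\nu=\mu$ for all large $i$, and $\sigma_\pi\to\sigma_\mu$. The claim \eqref{case 2} holds for any fixed $k$, and the events $G_k$ exhaust $\Omega_\infty$ up to a null set. Hence the Borel--Cantelli lemma gives $\limsup_i\Sigma_i'\le\sigma_\mu$ a.s.\ on $\Omega_\infty$. With $\xi_j$ now centered at $m_\mu$, Chebyshev's inequality and the Borel--Cantelli lemma also give $|\xi_N|,|\xi_{N+1}|\le i$ for all large $i$. As
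$$
    \sqrt{Z_N}\,|\hm_{N+1}-\hm_N|\le|\xi_{N+1}|+\sqrt{\hm_N}\,|\xi_N|,
$$
the test is eventually passed.
\end{proof}

\section{Proof of Theorem \ref{thm main}}\label{sec proof main}

\begin{proof}[Proof of part (i)]
For $i\in\N$ and $\mu'\in\cN$ let
$$
    d_i(\mu'):=\max\big\{1/i,\ d^+\big((M_i,\Sigma_i),(m_{\mu'},\sigma_{\mu'})\big)\big\}.
$$
At time $n\ge n(1)$ consider all pairs $(i,\mu')$ with $n(i)\le n$ and $\mu'\in\cN$. The infimum of $d_i(\mu')$ over these pairs is positive, possibly infinite. Choose a pair $(I_n,\widehat\mu_n)$ whose value is at most twice the infimum. The choice is measurable, since $(Z_0,\dots,Z_n)$ takes countably many values. Put $\hT_n:=T(\widehat\mu_n)\eins_{\{Z_n>0\}}$, and $\hT_n:=0$ for $n<n(1)$.

Fix $\mu\in\cN$ and $\eps\in(0,1)$. By \eqref{cond C} there is some $\eta\in(0,\eps/4]$ such that
$$
    \mu'\in\cN,\quad(m_{\mu'},\sigma_{\mu'})\in U_{3\eta}(\mu)\quad\Longrightarrow\quad|T(\mu')-T(\mu)|\le\eps.
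$$
Take $\delta$ and $i_0$ from Theorem~\ref{thm stat}(i), with the $\delta$-ball around $\mu$ contained in a set $\cK$. By Theorem~\ref{thm stat}(ii) we have $d_i(\mu)\to0$ $\pr^\mu$-a.s.\ on $\Omega_\infty$. Using also Lemma~\ref{lem growth}(iii), we can choose $i_1$ such that $n_1:=n(i_1)$ satisfies
$$
    \pr^\mu\big[Z_{n_1}>0,\ 2d_{i_1}(\mu)>\min\{\eta,1/i_0\}\big]\le\eta,\qquad\sup_{\nu\in\cK}\pr^\nu[\{Z_{n_1}>0\}\setminus\Omega_\infty]\le\eta.
$$
Decrease $\delta$ so that the right-hand side of \eqref{finite dim} with $n=n_1$ is at most $\eta$ whenever $\dtv(\mu,\nu)\le\delta$.

For such $\nu$, outside an event of $\pr^\nu$-probability at most $4\eta$, the following holds on $\{Z_{n_1}>0\}$. The process survives, and for all $n\ge n_1$,
\begin{equation}\label{good fit}
    d_{I_n}(\widehat\mu_n)\le\eta,\qquad I_n\ge i_0,\qquad(M_{I_n},\Sigma_{I_n})\in U_\eta(\mu).
\end{equation}
By \eqref{chain} and the choice of $\eta$ we conclude that
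\begin{equation}\label{unif cons}
    \pr^\nu\Big[\sup_{n\ge n_1}\big|\hT_n-T(\mu)\eins_{\{Z_{n_1}>0\}}\big|>\eps\Big]\le\eps.
\end{equation}
Hence $\rho(\pr^\mu\circ\hT_n^{-1},\pr^\nu\circ\hT_n^{-1})\le2\eps+\eta$ for $n\ge n_1$. For $n<n_1$ the distance is at most $\eta$ by \eqref{finite dim}. This proves robustness at $\mu$. Taking $\nu=\mu$ in \eqref{unif cons} and letting $\eps\to0$ gives the almost sure convergence.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $(\hT_n)$ be consistent for $T$ on $\cN$ and robust at every point of $\cN$. Suppose that $\mu_j\app\mu$ in $\cN$ while $T(\mu_j)$ stays away from $T(\mu)$. Passing to a subsequence, take modifications $\nu_j\to\mu$ as in Lemma~\ref{lem moments}(ii). For large $j$ they charge $0$ and $1$. By Lemma~\ref{lem abs cont}, consistency at $\mu_j$ then implies
$$
    \lim_{n\to\infty}\pr^{\nu_j}[|\hT_n-T(\mu_j)|>\eta,\,Z_n>0]=0\qquad\text{for all }\eta>0.
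$$
So $\pr^{\nu_j}\circ\hT_n^{-1}$ converges weakly to $q_{\nu_j}\delta_0+(1-q_{\nu_j})\delta_{T(\mu_j)}$. By robustness and consistency at $\mu$, these limits converge to $q_\mu\delta_0+(1-q_\mu)\delta_{T(\mu)}$ as $j\to\infty$. Since $q_{\nu_j}\to q_\mu<1$, it follows that $T(\mu_j)\to T(\mu)$. This is a contradiction.
\end{proof}

\begin{proof}[Completion of the proof of Corollary~\ref{cor mean}]
Let $T$ be the mean and $\hT_n$ the estimator from the proof of part (i). Replace $\hT_n$ by $\widetilde m_n$ whenever $n\ge n(1)$ and $|\widetilde m_n-M_{I_n}|\le2/I_n$. Under \eqref{good fit} we have $2/I_n\le2\eta$ and
$$
    m_\mu-\eta\le M_{I_n}\le m_{\widehat\mu_n}+\eta\le m_\mu+\eps+\eta.
$$
So the new sequence satisfies \eqref{unif cons} with $2\eps$ in place of $\eps$, and is again consistent and robust.

Let $\mu\in\cN$ have finite variance. By Chebyshev's inequality and the Borel--Cantelli lemma, $|Z_j-m_\mu Z_{j-1}|\le j\sqrt{Z_{j-1}}$ for all large $j$, $\pr^\mu$-a.s. Thus $\hm_n$ and $\widetilde m_n$ converge exponentially fast on $\Omega_\infty$. There we also have $n\ge I_n\to\infty$, because $d_i(\mu)\to0$. Hence both $\widetilde m_n$ and $M_{I_n}$ are eventually within $1/I_n$ of $m_\mu$, and from then on the replacement is always made.
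\end{proof}

\section{Proof of Theorem \ref{thm rate}(i)}\label{sec upper}

In this section constants depend only on $a,b,v$ unless stated otherwise. Let $\cN':=\cN((1+a)/2,b+1,2v)$. The second moments are bounded on $\cN'$. So there is some $\bar\eps\in(0,1/2]$ such that all laws within distance $\bar\eps$ of $\cN'$ lie in one set $\cK(\gamma,L,\alpha)$.

In the following three lemmas we fix $\pi\in\cN'$ and $t\in(0,b]$, and write $m:=m_\pi\in\Theta$. Call $\theta\in\Theta$ \emph{far} if $|\theta-m|>t$, and put
$$
    \Gamma_j:=\sup\{R_k(\theta):\,0\le k\le j,\ \theta\text{ far}\}-R_j(m).
$$
If $Z_n>0$ and $\hth_n$ is far, then $\Gamma_n\ge0$. Let $\lambda:=\log(2b+6)$.

\begin{lemma}\label{lem clean}
If the constant $A$ in \eqref{def score} is chosen large enough, then
$$
    \sum_{j\ge0}\ex^\pi\big[Z_je^{\lambda\Gamma_j}\big]\le C/t^2.
$$
\end{lemma}

\begin{proof}
Write $\ell_j:=\ell_j(m)$. We have $e^{2\lambda\ell_1}-1\le e^{6\lambda}\ell_1$, so the Cauchy--Schwarz inequality gives, for all $z\ge1$,
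\begin{equation}\label{kappa}
    \ex^{z,\pi}\big[(1+\hm_1)(e^{2\lambda\ell_1}-1)\big]\le\kappa:=e^{6\lambda}A^{-1}\sqrt{2v((b+2)^2+2v)}\,.
\end{equation}
For large $A$ we have $\kappa\le1$, and then
\begin{equation}\label{half}
    \ex^{z,\pi}\big[(1+\hm_1)e^{\lambda(2\ell_1-1)}\big]\le e^{-\lambda}(b+3)=1/2.
\end{equation}
By iteration, for $j\ge k$,
\begin{equation}\label{tail part}
    \ex^\pi\big[Z_je^{-\lambda(R_j(m)-R_k(m))}\,\big|\,Z_0,\dots,Z_k\big]\le2^{k-j}Z_k.
\end{equation}

Every far $\theta$ satisfies $r<|\theta-m|\le2r$ for some $r\in\{t,2t,4t,\dots\}$ with $r<b$. Fix such an $r$, and put $\bar z:=A^2/r^2$ and
$$
    g_j:=\begin{cases}\min\{\ell_j,2\sqrt{Z_{j-1}/\bar z}\,\}&\text{if }Z_{j-1}<\bar z,\\ 2\ell_j-1&\text{if }Z_{j-1}\ge\bar z.\end{cases}
$$
Then $\ell_j-\ell_j(\theta)\le g_j$ for all these $\theta$. In the first case this follows from the Lipschitz continuity of $\ell_j(\cdot)$, and in the second case from $\ell_j+\ell_j(\theta)\ge1$. Thus $R_k(\theta)-R_k(m)\le g_1+\dots+g_k$. Bound the supremum in $e^{\lambda\Gamma_j}$ by a sum over $k$ and $r$, and apply \eqref{tail part}. We see that it suffices to prove
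\begin{equation}\label{shell}
    \sum_{k\ge0}\ex^\pi\big[Z_ke^{\lambda(g_1+\dots+g_k)}\big]\le C/r^2.
\end{equation}

Let $w(z):=e^\lambda\sqrt\kappa\,(z/\bar z)^{1/4}\eins_{\{z<\bar z\}}$. For $1\le z<\bar z$ we have $0\le g_1\le2$ and, by \eqref{kappa} and convexity,
$$
    \ex^{z,\pi}[e^{\lambda g_1}-1]\le\min\big\{\kappa,\,e^{2\lambda}\sqrt{z/\bar z}\,\big\}\le w(z).
$$
Lemma~\ref{lem growth}(ii) shows that $u(z):=\ex^{z,\pi}[\sum_{k\ge0}w(Z_k)]\le C\sqrt\kappa$, with $C$ independent of $A$, $r$ and $z$. We now fix $A$ so large that also $u\le1/4$, and define
$$
    \Phi(z):=K\bar z\,(1+2u(z))+2z,\qquad K:=4e^\lambda(b+1)/\sqrt\kappa.
$$
We claim that
\begin{equation}\label{lyap}
    z+\ex^{z,\pi}\big[e^{\lambda g_1}\Phi(Z_1)\big]\le\Phi(z)\qquad\text{for all }z\in\N_0.
\end{equation}
This is trivial for $z=0$. For $z\ge\bar z$, \eqref{half} bounds the left-hand side by $z+\frac34K\bar z+z$. For $1\le z<\bar z$ we use $\ex^{z,\pi}[u(Z_1)]=u(z)-w(z)$ to get
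$$
    \ex^{z,\pi}\big[e^{\lambda g_1}(1+2u(Z_1))\big]\le1+2u(z)-2w(z)+\tfrac32w(z),
$$
while $\ex^{z,\pi}[e^{\lambda g_1}\,2Z_1]\le2e^{2\lambda}(b+1)z\le K\bar z\,w(z)/2$. This proves \eqref{lyap}. Iterating it bounds the sum in \eqref{shell} by $\Phi(1)\le\frac32KA^2/r^2+2\le C/r^2$.
\end{proof}

From now on $A$ is fixed as in Lemma~\ref{lem clean}. In the next two lemmas $\nu=(1-\eps)\pi+\eps H$, where $\eps\le\bar\eps$ and $H\in\cN_1$ is arbitrary. The first of them says that $S_z/z$ cannot concentrate near a wrong value, apart from an error term whose sum over all scales is bounded.

\begin{lemma}\label{lem wrong}
Let $B\ge1$ and $\eta>0$. There are constants $C_0,C_1$, depending also on $B$ and $\eta$, and a function $\beta=\beta_\nu:\N\to[0,\infty)$ with the following properties.

(i) $\sum_k\beta(z_k)\le C_1$ for every sequence $(z_k)$ in $\N$ with $z_{k+1}>\gamma z_k$.

(ii) If $\eps\le t^2/C_0$ and $z\ge C_0/t^2$, then for all $x\in\R$,
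$$
    \pr^\nu\big[|S_z/z-m|>t/2,\ |S_z-x|\le B\sqrt z\,\big]\le\eta+\beta(z).
$$
\end{lemma}

\begin{proof}
By Lemma~\ref{lem conc} there is a constant $V_*$ such that the probability in (ii) is at most $\eta$ whenever $V_\nu(z)>V_*$. Put $\beta(z):=z\,\pr^\nu[X^2>z]\,\eins_{\{V_\nu(z)\le V_*\}}$. For a sequence as in (i) and any $J$,
$$
    \sum_{k\le J}z_k\eins_{\{z_k<X^2\}}\le\frac\gamma{\gamma-1}\,(X^2\wedge z_J).
$$
Since $V_\nu$ is nondecreasing, taking expectations proves (i) with $C_1:=\gamma V_*/(\gamma-1)$.

It remains to prove (ii) when $V_\nu(z)\le V_*$. Let $Y:=X\wedge\sqrt z$. Then $\eps\,\ex^H[Y^2]\le\ex^\nu[Y^2]\le V_*$, and therefore
$$
    |\ex^\nu[Y]-m|\le\eps\,\ex^H[Y]+\eps m+\ex^\pi[X-Y]\le\sqrt{\eps V_*}+\eps(b+1)+\frac{\ex^\pi[X^2]}{\sqrt z}\,.
$$
This is at most $t/4$ if $C_0$ is large. With probability at least $1-\beta(z)$ none of $X_1,\dots,X_z$ is changed by the truncation. By Chebyshev's inequality the average of the truncated variables differs from $\ex^\nu[Y]$ by more than $t/4$ with probability at most $16V_*/C_0$, which is at most $\eta$ for large $C_0$.
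\end{proof}

We construct the process with offspring law $\nu$ as follows. Every potential individual receives an offspring number with law $\pi$. Independently it is marked with probability $\eps$, in which case this number is replaced by an independent one with law $H$. Let $\tau$ be the first generation that contains a marked individual. Up to time $\tau$ the process agrees with the one built from the original numbers, and the latter is independent of the marks. Hence, for nonnegative functions $f_j$ of $(Z_0,\dots,Z_j)$,
\begin{equation}\label{first mark}
    \ex\big[f_\tau\eins_{\{\tau<\infty\}}\big]\le\eps\sum_{j\ge0}\ex^\pi[Z_jf_j].
\end{equation}

\begin{lemma}\label{lem after}
The probability that $\tau<\infty$ and that either the process dies out or $|\hth_n-m|>t$ for some $n\ge\tau$ is at most $C\eps/t^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem wrong} with $B:=3A(1+\sqrt{2b+1})$ and $\eta:=e^{-\lambda}(1-e^{-\lambda/2})$, and increase $C_0$ so that $C_0\ge36A^2$. We may assume $\eps\le t^2/C_0$, since otherwise the bound is trivial. Put $z_*:=C_0/t^2$ and
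$$
    E:=\{\tau<\infty,\ Z_\tau\ge z_*\}\cap G_\tau.
$$
Given that generation $j$ has size $z$, the probability that it contains a marked individual and that $G_j$ fails is at most
$$
    \eps z\Big(\pr^\nu[S_{z-1}\le\gamma z]+\sup_{z'>\gamma z}\pr^{z',\nu}[G_0^c]\Big)\le C\eps ze^{-cz},
$$
by Lemma~\ref{lem growth}(i). Together with \eqref{first mark} and Lemma~\ref{lem growth}(ii) this yields
\begin{equation}\label{not E}
    \pr[\{\tau<\infty\}\setminus E]\le\eps\sum_{j\ge0}\ex^\pi\big[Z_j\eins_{\{Z_j<z_*\}}+CZ_je^{-cZ_j}\big]\le C\eps/t^2.
\end{equation}

We next bound the score gained after time $\tau$, for all far $\theta$ at once. For $j\ge\tau+2$ let $D_j$ be the indicator of the event
$$
    \big\{|\hm_j-m|>t/2,\ \sqrt{Z_{j-1}}\,|\hm_j-\hm_{j-1}|\le B\big\}.
$$
Let $\theta$ be far and $J_j:=\eins_{\{\ell_j(\theta)<3\}}$. On $E$, if $j>\tau$ and $J_j=1$, then $|\hm_j-\theta|<3A/\sqrt{Z_{j-1}}\le t/2$. So if $j\ge\tau+2$ and $J_{j-1}=J_j=1$, then $|\hm_j-m|>t/2$, $\hm_{j-1}\le2b+1$, and
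$$
    \sqrt{Z_{j-1}}\,|\hm_j-\hm_{j-1}|\le3A\big(1+\sqrt{\hm_{j-1}}\big)\le B.
$$
This shows $J_{j-1}+J_j\le1+D_j$ on $E$. Since $1-\ell_j(\theta)\le3J_j-2$, summation gives, for $k>\tau$,
$$
    R_k(\theta)-R_\tau(\theta)\le1+Q,\qquad\text{where }Q:=\sup_{k>\tau}\sum_{j=\tau+2}^k\frac{3D_j-1}2\ge0.
$$
If $\hth_n$ is far for some $n\ge\tau$, then $R_k(\hth_n)\ge R_\tau(m)$ for some $k\le n$. On $E$ this implies $Q\ge-1-\Gamma_\tau$, both if $k\le\tau$ and if $k>\tau$.

Let $\cF_k$ be generated by the marks and offspring numbers of the generations before $k$. Then $\tau+1$ is a stopping time. For $j\ge\tau+2$ with $Z_{j-1}\ge z_*$, Lemma~\ref{lem wrong}(ii) with $x=\hm_{j-1}Z_{j-1}$ gives
$$
    \ex\big[e^{\lambda(3D_j-1)/2}\,\big|\,\cF_{j-1}\big]\le e^{-\lambda/2}+e^\lambda\big(\eta+\beta(Z_{j-1})\big)=1+e^\lambda\beta(Z_{j-1}).
$$
Hence, on $\{\tau<\infty\}$,
$$
    \exp\Big(\sum_{j=\tau+2}^k\Big(\lambda\,\frac{3D_j-1}2-e^\lambda\beta(Z_{j-1})\Big)\eins_{\{Z_{j-1}\ge z_*\}}\Big),\qquad k\ge\tau+1,
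$$
is a nonnegative supermartingale starting from $1$. On $E$ all the indicators equal $1$, and $\sum_{j\ge\tau+2}\beta(Z_{j-1})\le C_1$ by Lemma~\ref{lem wrong}(i). The maximal inequality therefore gives $\pr[E\cap\{Q\ge x\}\,|\,\cF_{\tau+1}]\le Ce^{-\lambda x}$ for all $x\in\R$. By \eqref{first mark} and Lemma~\ref{lem clean},
$$
    \pr[E\cap\{Q\ge-1-\Gamma_\tau\}]\le C\,\ex\big[e^{\lambda\Gamma_\tau}\eins_{\{\tau<\infty\}}\big]\le C\eps/t^2.
$$
As the process survives on $E$, this and \eqref{not E} prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm rate}(i)]
Let $\eps:=\dtv(\mu,\nu)$. We may assume that $t\le b$, since $\Theta$ has length $b$. We may also assume that $\eps$ is smaller than any given constant, since otherwise both bounds are trivial. Both $\mu$ and $\nu$ have the form $(1-\eps)\pi+\eps H$ with the same law $\pi:=(\mu\wedge\nu)/(1-\eps)$. If $\eps>0$, the variance decomposition for $\mu$ gives
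$$
    v\ge(1-\eps)\sigma_\pi^2+\frac{1-\eps}\eps\,(m_\mu-m_\pi)^2.
$$
So in all cases $\sigma_\pi^2\le2v$ and $|m_\mu-m_\pi|\le\sqrt{2v\eps}$. Thus $\pi\in\cN'$ and $\eps\le\bar\eps$ when $\eps$ is small.

For \eqref{upper dev} we may further assume $\sqrt{2v\eps}\le t/2$, and we apply the lemmas with $t/2$ in place of $t$. The times $n\ge\tau$ contribute at most $C\eps/t^2$ by Lemma~\ref{lem after}. By Lemma~\ref{lem clean} the times $n<\tau$ contribute at most
$$
    \pr^\pi[Z_n\ge z\text{ and }\Gamma_n\ge0\text{ for some }n]\le\frac1z\sum_{n\ge0}\ex^\pi\big[Z_ne^{\lambda\Gamma_n}\big]\le\frac C{zt^2}\,.
$$
This proves \eqref{upper dev}. Taking $\nu=\mu$ and $z\to\infty$ gives the almost sure convergence.

For \eqref{upper pro} construct the processes for $\mu$ and $\nu$ from the same marks and the same $\pi$-distributed numbers. The two estimators agree for $n\le\tau$. By Lemma~\ref{lem after} with $t=\eps^{1/3}$, outside an event of probability $C\eps^{1/3}$, both are within $\eps^{1/3}$ of $m_\pi$ for all $n>\tau$. This coupling bounds the Prohorov distance by $C\eps^{1/3}$.
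\end{proof}

\section{Proofs of Theorems \ref{thm rate}(ii) and \ref{thm window}}\label{sec lower}

Both proofs rest on the following lemma. Its point is that $\Lambda$ does not depend on $s$.

\begin{lemma}\label{lem mask}
Let $\mu_0,\mu_1\in\cS$, $\eps_0,\eps_1\in(0,1)$, $k\in\N_0$ and $\eta>0$. For $s=0,1$ define a subprobability measure $\alpha_s$ on $\N_0^{k+1}$ by the weights
$$
    \pr^{\mu_s}[(Z_0,\dots,Z_k)=(z_0,\dots,z_k)]\ z_k\,\eps_s\,(1-\eps_s)^{z_0+\dots+z_k-1}.
$$
Then there are $\nu_0,\nu_1\in\cN_1$ with $\dtv(\mu_s,\nu_s)\le2\eps_s$, and a probability measure $\Lambda$ on the strictly increasing sequences $(z_{k+1},z_{k+2},\dots)$ in $\N$, such that
$$
    \pr^{\nu_s}[(Z_n)_{n\in\N_0}\in F]\ge(\alpha_s\otimes\Lambda)[F]-\eta\qquad\text{for all measurable $F$ and }s=0,1.
$$
\end{lemma}

\begin{proof}
Let $\mathrm U_K$ be the uniform law on $\{K,\dots,2K-1\}$. A shift by $x$ changes it by at most $|x|/K$ in total variation. For a large integer $I$ put $K:=4^I$ and
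$$
    \nu_s:=(1-2^{-I})\big((1-\eps_s)\mu_s+\eps_s\mathrm U_K\big)+\omega,\qquad\omega:=\sum_{i>I}2^{-i}\,\mathrm U_{2^{8i}}.
$$
Then $\dtv(\mu_s,\nu_s)\le2\eps_s$ for large $I$.

Let $z\ge K$, and choose $i$ with $\sqrt z<2^i\le2\sqrt z$, so that $i>I$. Couple two generations of size $z$, with offspring laws $\nu_0$ and $\nu_1$, so that the same individuals draw from the same components of $\omega$. With probability at least $1-e^{-\sqrt z/2}$ some individual draws from $\mathrm U_{2^{8i}}$, where $2^{8i}>z^4$. Set the first such individual aside, and let all other draws from $\omega$ agree. The remaining totals differ by at most $z(m_{\mu_0}+m_{\mu_1}+4K)\le Cz^2$ in expectation, with $C$ independent of $I$. We use the individual set aside to absorb this difference. In this way the next generation sizes are equal and exceed $z^4$ with probability at least $1-e^{-\sqrt z/2}-Cz^{-2}$.

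By iteration, two processes started from $z$ can be coupled to agree forever and to increase strictly, with a probability that tends to $1$ as $I\to\infty$, uniformly in $z\ge K$. Let $\Lambda$ be the law of the process with offspring law $\nu_0$ and initial law $\mathrm U_K$, conditioned to increase strictly. For both $s$, the law of the process with offspring law $\nu_s$ and initial law $\mathrm U_K$ is then within total variation distance $o(1)$ of $\Lambda$.

Finally, consider under $\pr^{\nu_s}$ the event that $(Z_0,\dots,Z_k)=(z_0,\dots,z_k)$, that exactly one individual of generation $k$ draws from the component $\mathrm U_K$, and that all other individuals of generations $0,\dots,k$ draw from $\mu_s$. Its probability tends to the corresponding weight of $\alpha_s$ as $I\to\infty$. Given this event, $Z_{k+1}$ has the law $\mathrm U_K*\mu_s^{*(z_k-1)}$, whose distance from $\mathrm U_K$ tends to $0$. Summing over $(z_0,\dots,z_k)$ and using dominated convergence, we obtain the claim for large $I$.
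\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm rate}(ii)]
Let $\mu_0$ and $\mu_1$ be the Poisson laws with means $a$ and $a+2t\le b$. By the Paley--Zygmund and Markov inequalities there are constants $c_2,C_2>0$ with
$$
    \pr^{\mu_0}\big[Z_k\ge a^k/2,\ Z_0+\dots+Z_k\le C_2a^k\big]\ge c_2\qquad\text{for all }k.
$$
The relative entropy of the law of $(Z_0,\dots,Z_k)$ under $\pr^{\mu_0}$ with respect to that under $\pr^{\mu_1}$ equals
$$
    \big(2t-a\log(1+2t/a)\big)\sum_{j<k}a^j\le Ca^kt^2.
$$
By Pinsker's inequality there is some $c_3>0$ such that these two laws are within total variation distance $c_2/2$ whenever $a^k\le c_3/t^2$.

Let $t^2\le c_3$ and $\eps\le1$. Take the largest $k\in\N_0$ with $a^k\le\min\{c_3/t^2,1/\eps\}$, and put $\eps_0=\eps_1:=\eps/2$ in Lemma~\ref{lem mask}. The total mass $w$ of $\alpha_0\wedge\alpha_1$ satisfies
$$
    w\ge\frac{c_2}2\cdot\frac{a^k}2\cdot\frac\eps2\,(1-\eps/2)^{C_2/\eps}\ge c\min\{1,\eps/t^2\}.
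$$
Apply the lemma with $\eta:=w/4$. The measure $(\alpha_0\wedge\alpha_1)\otimes\Lambda$ is carried by surviving paths, and on each path $|\hT_n-m_{\mu_s}|\ge t$ for at least one $s$. Hence the two probabilities in \eqref{lower dev} add up to at least $w/2$. This proves \eqref{lower dev}.

Now let $(\hT_n)$ be consistent on $\mathcal P$, let $\eps$ be small, and take $t:=\eps^{1/3}$. The set $F_s:=\{x:|x-m_{\mu_s}|\ge t\}$ contains $0$. By \eqref{lower dev}, for some $s$ and infinitely many $n$,
$$
    \pr^{\nu_s}[\hT_n\in F_s]\ge\pr^{\nu_s}[Z_n=0]+c\,\eps^{1/3}.
$$
By consistency, $\hT_n$ lies within distance $t/2$ of $F_s$ with $\pr^{\mu_s}$-probability $\pr^{\mu_s}[Z_n=0]+o(1)$. The coupling used for \eqref{upper pro} and Lemma~\ref{lem after}, applied with $v=b$ and with $b$ in place of $t$, show that $\pr^{\mu_s}[Z_n=0]\le\pr^{\nu_s}[Z_n=0]+C\eps$. So the supremum in \eqref{lower pro} is at least $\min\{t/2,\,c\,\eps^{1/3}-C\eps\}$. The claim follows after decreasing $c$.
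\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm window}]
Let $\mu_0,\mu_1\in\cN$ and $f_s(x):=\min\{|x-T(\mu_s)|,1\}$. For $\nu\in\cN_1$ put
$$
    r_s(\nu):=\limsup_{n\to\infty}\ex^\nu\big[f_s(\hT_n)\eins_{\{Z_n>0\}}\big]=\limsup_{n\to\infty}\ex^\nu[f_s(\hT_n)]-f_s(0)\,q_\nu.
$$
Consistency gives $r_s(\mu_s)=0$. Since $f_s$ is bounded and Lipschitz, robustness and the continuity of $q_\nu$ at $\mu_s$ give $r_s(\nu)\to0$ as $\nu\to\mu_s$.

For large $k$ apply Lemma~\ref{lem mask} with $\eta:=1/k$ and $\eps_s:=1/c_k^{(s)}$, where the $c_k^{(s)}$ are the Seneta--Heyde constants of $\mu_s$. The resulting laws $\nu_{s,k}$ converge to $\mu_s$ as $k\to\infty$. Under $\pr^{\mu_s}$ we have $(Z_0+\dots+Z_k)/c_k^{(s)}\to Wm_{\mu_s}/(m_{\mu_s}-1)$ a.s. So by bounded convergence the total mass $w_{s,k}$ of $\alpha_s$ satisfies
$$
    \lim_{k\to\infty}w_{s,k}=\ex^{\mu_s}\Big[W\exp\Big(-\frac{m_{\mu_s}}{m_{\mu_s}-1}\,W\Big)\Big]>0.
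$$
Once $k_n>k$, the estimator $\hT_n$ depends only on the coordinates governed by $\Lambda$. As $f_0+f_1\ge\min\{|T(\mu_0)-T(\mu_1)|,1\}$, the lemma yields
$$
    r_0(\nu_{0,k})+r_1(\nu_{1,k})\ge\min\{w_{0,k},w_{1,k}\}\,\min\{|T(\mu_0)-T(\mu_1)|,1\}-2/k.
$$
Letting $k\to\infty$, we conclude that $T(\mu_0)=T(\mu_1)$.
\end{proof}

\end{document}
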